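# The Feasibility Problem in Constrained Bayesian Optimization via Sharp Max-min Anti-concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained Bayesian optimization often starts without knowing whether a feasible point exists. Under a Gaussian process (GP) model with $N$ inputs and $C$ constraints, feasibility is the sign of a max-min of Gaussian variables. In this paper, we determine how large the density of this variable can be. For independent GPs it is polylogarithmic in $NC$. For correlated GPs that are nondegenerate at each input, its worst case is $\exp(\Theta(\min\{C,\sqrt{\log N}\}))$ up to a logarithmic factor, whereas the known general bound is linear in $N$. From the upper bounds we derive convergence rates for constrained max-value entropy search via information lower bound (CMES-IBO), for any number of Monte Carlo samples and with no feasibility assumption. From the lower bound we show that correlation can force every algorithm to make $\exp(\Omega(C^{1/5}))$ queries, even in a model generated by only $C+2$ Gaussian variables.

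## 1 Introduction

Bayesian optimization (BO) searches for the maximizer of an expensive function with few evaluations. In materials design and hyperparameter tuning, the solution must also satisfy constraints that are as expensive as the objective. One then has to find out whether these constraints can be met at all. This is the *feasibility problem*.

Takeno et al. (2022) built this question into max-value entropy search (MES) (Wang and Jegelka, 2017) by setting the max-value of an infeasible problem to $-\infty$. Their method, CMES-IBO, handles many constraints, and its formula extends from independent to correlated GPs. They left its convergence open. The unconstrained one-sample case was later settled by Takeno et al. (2024).

Constraints add an obstacle that confidence bounds do not remove. If the problem is very nearly on the border of feasibility, accurate estimates of every function still do not reveal the answer. We must therefore bound the probability that $\max_x\min_c g_c(x)$ is close to zero. For one constraint, Nazarov's inequality bounds the density by $O(\sqrt{\log N})$. For several constraints, the known general bound is linear in $N$, and hence exponential in the dimension of a grid.

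In this paper, we find the correct extension of Nazarov's inequality and derive its consequences for BO. Our contributions are as follows:

1. We prove that the density of a Gaussian max-min is at most $\log(NC)\exp(O(\min\{C,\sqrt{\log N}\}))$ when the constraints are nondegenerate at each input. The exponent is sharp up to a constant factor. For independent GPs, the density is $O(\log^2(NC))$.
2. We prove that CMES-IBO decides feasibility at an explicit rate. With slightly raised thresholds, it also attains a vanishing utility gap under exact feasibility.
3. We prove that the extra cost of correlation is unavoidable for every algorithm.

## 2 Preliminary

Let $\mathcal X$ be a finite set of size $N\ge2$. The vectors $\boldsymbol h_x=(f(x),g_1(x),\dots,g_C(x))$, $x\in\mathcal X$, are jointly Gaussian, and each coordinate has prior variance one. The objective $f$ has mean zero. The means of the $g_c$ are arbitrary, so we take all thresholds to be zero: $x$ is feasible if $g_c(x)\ge0$ for all $c$. Let $f_*$ be the maximum of $f$ over the feasible points, or $-\infty$ if there are none.

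We consider two classes of models.

- A model is *independent* if $f,g_1,\dots,g_C$ are independent processes. Their kernels are arbitrary.
- A model is *$\lambda$-nondegenerate*, for $\lambda\in(0,1]$, if $\mathrm{Cov}(\boldsymbol h_x)\succeq\lambda I$ for every $x$. Covariances between different inputs are arbitrary.

A query at $x$ returns $\boldsymbol h_x$ plus independent $\mathcal N(0,\sigma^2I)$ noise, with $\sigma>0$. Let $\mathcal D_t$ be the data after $t$ queries. At iteration $t$, CMES-IBO draws $K$ independent posterior samples $\tilde f_1,\dots,\tilde f_K$ of $f_*$ and queries a maximizer $x_t$ of

$$
\alpha(x)=-\frac1K\sum_{i=1}^K\log\bigl(1-Z_x(\tilde f_i)\bigr),\qquad
Z_x(v)=\Pr\bigl(f(x)\ge v,\ x\text{ is feasible}\mid\mathcal D_{t-1}\bigr).
$$

Let $\sigma_t(x)$ be the largest of the $C+1$ posterior standard deviations at $x$, and define

$$
\Gamma_T=\max_{x_1,\dots,x_T}\sum_{t=1}^T\sigma_{t-1}^2(x_t).
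$$

For independent GPs with a common kernel, $\Gamma_T\le2\gamma_T/\log(1+\sigma^{-2})$, where $\gamma_T$ is the maximum information gain of a single GP (Srinivas et al., 2010, Lemmas 5.3 and 5.4).

We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail. The symbol $\kappa$ denotes a positive absolute constant that may change between occurrences.

## 3 Anti-concentration of Gaussian Max-min

### 3.1 Margin of Constrained Problem

Define

$$
G(x)=\min_{c\le C}g_c(x),\qquad G_*=\max_{x\in\mathcal X}G(x),\qquad
A(g)=\sup_{t\in\mathbb R,\ \eta>0}\frac{\Pr(t\le G_*\le t+\eta)}{\eta}.
$$

Thus $f_*=-\infty$ exactly when $G_*<0$, and $A(g)$ is the supremum of the density of the margin $G_*$. This section concerns only $g$, and the two model classes refer to $g$ alone.

Nazarov's inequality and a union bound over $x$ give $A(g)=O(N\sqrt{\log 2C})$. Without nondegeneracy, the factor $N$ is necessary. Indeed, let $g_1(x)=\zeta-x$ and $g_2(x)=x-\zeta$ on a uniform grid in $[0,1]$, with $\zeta\sim\mathcal N(0,1)$. Then $|G_*|\le1/N$ with constant probability.

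### 3.2 Upper Bounds

**Theorem 3.1.**

*(i) For an independent model, $A(g)\le\kappa\log^2(NC)$.*

*(ii) For a $\lambda$-nondegenerate model,*

$$
A(g)\le\log(NC)\,\exp\Bigl(\frac{\kappa}{\lambda}\min\bigl\{C,\sqrt{\log N}\bigr\}\Bigr).
$$

See Appendix A for the proof. The exponent in (ii) comes from a trade-off. At resolution $s$, a feasible input has at most about $k=\log N/\log(1/s)$ nearly tight constraints. A random rotation of the process increases all of them with probability $e^{-O(k)}$. The resulting bound is roughly $e^{O(k)}/s$, which is smallest at $k\approx\sqrt{\log N}$.

**Remark 3.1.** Suppose that the model is separable, so that $\mathrm{Cov}(g_c(x),g_{c'}(x'))=R_{cc'}k(x,x')$ with $k(x,x)=1$ and $R\succeq\lambda I$. Then $g$ is $\sqrt\lambda$ times an independent model plus an independent remainder. Conditioning on the remainder and applying (i) gives $A(g)\le\kappa\lambda^{-1/2}\log^2(NC)$.

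### 3.3 Lower Bounds

One might expect a polylogarithmic bound whenever the constraints are independent at each input. This is false.

**Theorem 3.2.** *For every integer $k\ge1$, there are models of the following two kinds. In both, $g$ is an affine function of $C$ standard Gaussian variables, and $\mathrm{Cov}(g(x))=I$ for every $x$.*

*(i) For any $\theta\in(0,1]$, a model with $C\le5k/\theta^4$, $\log N\le\kappa C(k+\log C)$, and*

$$
\Pr\bigl(|G_*|\le2^{-k}\bigr)\ge e^{-2\theta k}/15 .
$$

*(ii) A model with $C\le\kappa k^5$, $\log N\le\kappa k^6$, and*

$$
\Pr\bigl(|G_*|\le\kappa2^{-k}\bigr)\ge0.9 .
$$

**Corollary 3.1.** *Let $A^*(N,C)$ be the supremum of $A(g)$ over models with $\mathrm{Cov}(g(x))=I$ for all $x$, and put $L=\min\{C,\sqrt{\log N}\}$. Then*

$$
\kappa^{-1}e^{L/\kappa}\le A^*(N,C)\le\log(NC)\,e^{\kappa L}.
$$

See Appendix B for the proofs. Part (ii) also excludes every weaker inequality of the form $\Pr(|G_*|\le\eta)\le\mathrm{poly}(C,\log N)\,\eta^{a}$ with $a>0$.

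The corollary has a geometric reading. In the space of the underlying Gaussian variables, $\{G_*\ge t\}$ is a union of $N$ rotated and translated orthants. The function $G_*$ is piecewise affine with unit gradient. By the coarea formula, its density at almost every $t$ is the Gaussian surface area of this union. Thus $N$ orthants can have surface area $\exp(\Omega(\sqrt{\log N}))$, while $N$ half-spaces have surface area $O(\sqrt{\log N})$.

## 4 Analysis

### 4.1 Convergence of CMES-IBO

For $v\in\mathbb R\cup\{-\infty\}$, let

$$
F_v=\max_x\min\{f(x)-v,\ G(x)\}.
$$

Let $A\ge1$ bound the densities of all $F_v$. Theorem 3.1, with $C+1$ in place of $C$, supplies such an $A$. Given a budget $T$ and an accuracy $\varepsilon\in(0,1/2]$, put

$$
\beta=\sqrt{2\log\bigl(2NK(C+1)T^2\bigr)},\qquad\eta=\varepsilon/A .
$$

Call iteration $t$ *trusted* if $\beta\sigma_{t-1}(x_t)\le\eta/2$ and $\mathbb E[g_c(x_t)\mid\mathcal D_{t-1},x_t]\ge-\eta/2$ for every $c$. If no iteration is trusted, we declare the problem infeasible. Otherwise, we declare it feasible and recommend the trusted query $\hat x$ whose posterior mean of $f$, at the time of its query, is largest.

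We use the utility gap of Takeno et al. (2022). Let $U=f(\hat x)$ if a feasible point is recommended, and $U=\min_xf(x)$ otherwise. Set $\mathrm{UG}=f_*-U$ for a feasible problem and $\mathrm{UG}=0$ for an infeasible one.

**Theorem 4.1.** *Consider a nondegenerate model and any $K\ge1$. Suppose that*

$$
T\ge20\,\beta^2A^2\,\Gamma_T\,\varepsilon^{-(K+1)}\lceil\log_2(1/\varepsilon)\rceil .
$$

*(i) After $T$ iterations of CMES-IBO, the feasibility decision is wrong with probability at most $3\varepsilon$.*

*(ii) If the same procedure is run with the constraints $g_c-\eta$, then the original problem has $\mathbb E[\mathrm{UG}]\le8\beta\varepsilon$.*

See Appendix C for the proof. For independent GPs with a common kernel and $K=1$, both errors are $\tilde O(\sqrt{\gamma_T/T})$. The number of constraints enters only through logarithms. Neither feasibility nor a Slater condition is assumed, and an arbitrarily small violation counts as a failure.

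### 4.2 Bounds for Arbitrary Algorithms

For correlated models, the factor $A^2$ in Theorem 4.1 can be exponential in $C$. No choice of acquisition function avoids this.

**Theorem 4.2.** *For every sufficiently large $k$, there are $\tfrac12$-nondegenerate models, each generated by $C+2$ Gaussian variables, with the following properties.*

*(i) In the first, $C\le\kappa k$ and $\log N\le\kappa k^2$. Every algorithm that decides feasibility with error at most $\varepsilon=e^{-k/3}/40$ needs a budget $T\ge\sigma^22^k\varepsilon^{-2}$.*

*(ii) In the second, $C\le\kappa k^5$ and $\log N\le\kappa k^6$. Every algorithm that decides feasibility with error at most $1/3$ needs a budget $T\ge\sigma^23^k$.*

*In both models, $\Gamma_T=O(C\log(CT))$ for fixed $\sigma$.*

See Appendix D for the proof. By (i), the factor $\exp(\Theta(\min\{C,\sqrt{\log N}\}))$ that multiplies $\varepsilon^{-2}$ for one-sample CMES-IBO is necessary in the worst case. By (ii), the separation persists at constant error. Any independent model with the same $N$, $C$, and bound on $\Gamma_T$ is solved with $\mathrm{poly}(k)$ queries.

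## 5 Related Work

Takeno et al. (2022) identified gaps in the regret proof of Wang and Jegelka (2017). Takeno et al. (2024) then proved Bayesian regret bounds for unconstrained one-sample MES. The first step of Appendix C adapts their argument that the sampled max-value is within a few standard deviations of some input. We know of no earlier convergence guarantee for CMES-IBO.

For other constrained methods, Zhou and Ji (2022) assume a Slater condition. Xu et al. (2023) bound the size of violations and detect infeasibility in a time that depends on the unknown margin. Our inequalities control the distribution of that margin. Raising thresholds to obtain feasibility is a standard device (e.g., Mahdavi et al., 2012).

Anti-concentration of Gaussian maxima was developed by Nazarov (2003) and Chernozhukov et al. (2015). Recent extensions treat suprema and order statistics (Giessing, 2023) and differences of maxima (Belloni et al., 2024). The max-min problem arises in inference with many moment inequalities (Belloni et al., 2018). Peccati and Turchi (2023) give a bound that is linear in $N$. To our knowledge, neither a subpolynomial upper bound nor a superpolylogarithmic lower bound was known under nondegeneracy at each input alone.

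Several ingredients of our proofs have precedents. Kane (2011) counted crossings along a Gaussian rotation for polynomial threshold functions. Theorem 3.1(i) is a Gaussian analogue of the sensitivity bound for disjunctive normal forms (Boppana, 1997). In fixed dimension, perimeters of unions of congruent cubes were studied by Keleti (1998). Trees of Poisson processes with exponential intensities go back to Ruelle (1987).

## 6 Conclusion

We determined the worst-case density of a nondegenerate Gaussian max-min up to a constant in the exponent and a logarithmic factor. This gave convergence rates for CMES-IBO and a superpolynomial separation between independent and correlated constraints.

Some questions remain. At constant error, the worst-case dependence on $C$ lies between $\exp(\Omega(C^{1/5}))$ and $\exp(O(C))$. We do not claim that the exponent $K+1$ is optimal for $K>1$. Our results concern finite domains, and the utility gap bound uses raised thresholds.

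## References

- A. Belloni, F. Bugni, and V. Chernozhukov. Subvector inference in partially identified models with many moment inequalities. Preprint, 2018.
- A. Belloni, E. X. Fang, and S. Shen. Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348, 2024.
- R. Boppana. The average sensitivity of bounded-depth circuits. *Information Processing Letters*, 1997.
- V. Chernozhukov, D. Chetverikov, and K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. *Probability Theory and Related Fields*, 2015.
- A. Giessing. Anti-concentration of suprema of Gaussian processes and Gaussian order statistics. arXiv:2310.12119, 2023.
- D. Kane. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Computational Complexity*, 2011.
- T. Keleti. A covering property of some classes of sets in $\mathbb R^n$. *Acta Universitatis Carolinae*, 1998.
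- M. Mahdavi, R. Jin, and T. Yang. Trading regret for efficiency: online convex optimization with long term constraints. *JMLR*, 2012.
- F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Geometric Aspects of Functional Analysis*, 2003.
- G. Peccati and N. Turchi. The discrepancy between min-max statistics of Gaussian and Gaussian-subordinated matrices. *Stochastic Processes and their Applications*, 2023.
- D. Ruelle. A mathematical reformulation of Derrida's REM and GREM. *Communications in Mathematical Physics*, 1987.
- N. Srinivas, A. Krause, S. Kakade, and M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.
- S. Takeno, T. Tamura, K. Shitara, and M. Karasuyama. Sequential and parallel constrained max-value entropy search via information lower bound. *ICML*, 2022. arXiv:2102.09788.
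- S. Takeno, Y. Inatsu, M. Karasuyama, and I. Takeuchi. Posterior sampling-based Bayesian optimization with tighter Bayesian regret bounds. *ICML*, 2024. arXiv:2311.03760.
- Z. Wang and S. Jegelka. Max-value entropy search for efficient Bayesian optimization. *ICML*, 2017.
- W. Xu, Y. Jiang, B. Svetozarevic, and C. Jones. Constrained efficient global optimization of expensive black-box functions. *ICML*, 2023.
- X. Zhou and B. Ji. On kernelized multi-armed bandits with constraints. *NeurIPS*, 2022.

## Appendix A: Proof of Theorem 3.1

We use two standard facts: the hazard $H=\phi/\bar\Phi$ is increasing, and $H(u)\le1+u$ for $u\ge0$. Put

$$
r=1+\sqrt{2\log C},\qquad b=11r/\sqrt\lambda,
$$

with $\lambda=1$ in the independent case.

### A.1 Number of Nearly Tight Constraints

**Lemma A.1.** *Let $Y\in\mathbb R^C$ be Gaussian with any mean and with covariance at least $\lambda I$. Let $0<\eta\le s\le1/b$ and $k\ge1$. The probability that $Y\ge0$, some coordinate is at most $\eta$, and at least $k$ other coordinates are at most $s$, is at most*

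$$
e(k+1)\,b\eta\,(bs)^k .
$$

*Proof.* Write $Y$ as $\sqrt\lambda$ times a standard Gaussian vector plus an independent vector. Condition on the latter and rescale. We may then assume that $\lambda=1$ and $Y_c=\zeta_c-a_c$, with independent standard normal $\zeta_c$.

Put $\Lambda(a)=-\log\bar\Phi(a)$, so that $\Lambda'=H$. We claim that

$$
H(a+s)\le b\,\bigl(\Lambda(a)+1/C\bigr)\qquad\text{for all }a\in\mathbb R .
$$

- If $a\ge-1$, then $H(a+s)\le a+2\le6\Lambda(a)$, since $\Lambda(-1)$ and $H(-1)$ both exceed $1/6$.
- If $-r\le a<-1$, then $H(a+s)\le2\phi(a+s)\le2e\phi(a)$, while $\Lambda(a)\ge\bar\Phi(|a|)\ge\phi(a)/(2r)$.
- If $a<-r$, then $H(a+s)\le2\phi(r-1)\le1/C$.

This proves the claim. Consequently, for $0<u\le s$,

$$
\Pr(Y_c\le u\mid Y_c\ge0)\le uH(a_c+u)\le ub\bigl(\Lambda(a_c)+1/C\bigr).
$$

Let $\Lambda_0=\sum_c\Lambda(a_c)$, so that $\Pr(Y\ge0)=e^{-\Lambda_0}$. The coordinates remain independent given $Y\ge0$. A union bound shows that the probability in question is at most

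$$
e^{-\Lambda_0}\cdot b\eta(\Lambda_0+1)\cdot\frac{\bigl(bs(\Lambda_0+1)\bigr)^k}{k!}.
$$

Now apply $u^{k+1}e^{-u}\le(k+1)!$ with $u=\Lambda_0+1$. ∎

### A.2 Rotation Argument

All bounds below are uniform in the means, so it suffices to consider the interval $[0,\eta]$. Let $\xi=g-\mathbb Eg$. Fix an integer $k\ge1$ and positive numbers $s,B$ such that

$$
s\le1/b,\qquad B^2\ge16\log(NC),\qquad\text{and either }k\ge C\text{ or }N(bs)^k\le1. \tag{1}
$$

Let $\eta<s/2$. Call $x$ *marginal* if $0\le G(x)\le\eta$. A marginal $x$ is *regular* if:

- (a) exactly one $g_c(x)$ is at most $\eta$;
- (b) at most $k$ of the $g_c(x)$ are at most $s$;
- (c) $|\xi_c(x)|\le B$ for all $c$.

Each pair of coordinates of $g(x)$ has joint density at most $1/\lambda$. Hence some marginal input violates (a) with probability at most $NC^2\eta^2/\lambda$. By Lemma A.1 and (1), some marginal input violates (b) with probability at most $e(k+1)b\eta$.

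For (c), observe that

$$
\phi(u)\Pr\bigl(|\xi_{c'}(x)|>B\mid\xi_c(x)=u\bigr)\le e^{-B^2/8}.
$$

If $|u|\ge B/2$, this follows from the first factor. Otherwise, the conditional mean has absolute value at most $B/2$ and the conditional variance is at most one. Integrate over the interval on which $g_c(x)\in[0,\eta]$, and sum over $x,c,c'$. Some marginal input violates (c) with probability at most $NC^2e^{-B^2/8}\eta\le\eta$.

Let $E$ be the event that $0\le G_*\le\eta$ and all marginal inputs are regular. We have shown that

$$
\Pr(0\le G_*\le\eta)\le\Pr(E)+\bigl(1+e(k+1)b\bigr)\eta+NC^2\eta^2/\lambda . \tag{2}
$$

On $E$, let $x^\circ$ be the first maximizer of $G$ in a fixed ordering. Let $c^\circ$ be its unique constraint with value at most $\eta$, and put $S=\{c:g_c(x^\circ)\le s\}$.

Choose a set $\mathcal M$ of constraints to move. It may be any set in the independent case, and it is the set of all constraints otherwise. Let $\xi'$ be an independent copy of $\xi$. For $c\in\mathcal M$, define

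$$
\xi_c^\varphi=\xi_c\cos\varphi+\xi_c'\sin\varphi,\qquad
V_c^\varphi=-\xi_c\sin\varphi+\xi_c'\cos\varphi .
$$

For $c\notin\mathcal M$, let $\xi_c^\varphi=\xi_c$. Put $g^\varphi=\mathbb Eg+\xi^\varphi$. The law of $(g^\varphi,V^\varphi)$ does not depend on $\varphi$, and its two components are independent.

Call $\varphi$ *rising* if $g^\varphi$ satisfies $E$ and, for the corresponding $x^\circ,c^\circ,S$,

$$
c^\circ\in\mathcal M,\qquad
V_c^\varphi(x^\circ)\ge1\ \ (c\in S\cap\mathcal M),\qquad
|V_c^\varphi(x^\circ)|\le B\ \ (c\in\mathcal M).
$$

Suppose that $\varphi$ is rising and $2\eta<u\le s/(4B)$. For $c\in\mathcal M$,

$$
g_c^{\varphi+u}-g_c^\varphi=V_c^\varphi\sin u-\xi_c^\varphi(1-\cos u).
$$

Therefore, at $x^\circ$ and angle $\varphi+u$:

- a constraint in $S\cap\mathcal M$ is at least $\sin u-Bu^2/2\ge u/2>\eta$;
- a constraint in $\mathcal M\setminus S$ is at least $s-2Bu\ge s/2>\eta$;
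- a constraint outside $\mathcal M$ is unchanged, and it exceeds $\eta$ by (a).

Thus the margin at $\varphi+u$ exceeds $\eta$, and $\varphi+u$ is not rising. The rising angles in $[0,s/(4B)]$ therefore form a set of diameter at most $2\eta$. Taking the expectation of its length gives

$$
\Pr(0\text{ is rising})\le8B\eta/s . \tag{3}
$$

By averaging, (3) also holds for an independently randomized $\mathcal M$.

Suppose that $\Pr(0\text{ is rising}\mid g)\ge p$ on $E$. Then $\Pr(E)\le8B\eta/(sp)$. Split an arbitrary interval into $n$ equal parts, apply (2) to each, and let $n\to\infty$. The quadratic term vanishes, and

$$
A(g)\le\frac{8B}{sp}+1+e(k+1)b . \tag{4}
$$

### A.3 Independent Case

Take $k=\lceil\log N\rceil$, $s=1/(eb)$, and $B=4\sqrt{\log(NC)}$. These satisfy (1). Include each constraint in $\mathcal M$ independently with probability $1/k$. Since $|S|\le k$, we have $S\cap\mathcal M=\{c^\circ\}$ with probability at least $1/(ek)$.

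Given this event, the conditions on $V^0$ hold with probability at least

$$
\bar\Phi(1)-2Ce^{-B^2/2}\ge1/7 .
$$

Thus we may take $p=1/(7ek)$. Then (4) gives $A(g)\le\kappa kBb\le\kappa\log^2(NC)$.

### A.4 Correlated Case

Take

$$
k=\min\{C,\lceil\sqrt{\log N}\rceil\},\qquad s=e^{-k}/b,\qquad B^2=16\log(NC)+8k/\lambda .
$$

Again (1) holds. Given $g$, write $V^0(x^\circ)=\sqrt\lambda\,\zeta+W$. Here $\zeta$ is standard Gaussian, and $W$ is an independent centered Gaussian vector with variances at most one.

The hazard bound gives $-\log\bar\Phi(u)\le2+u^2$ for all $u$. By Jensen's inequality,

$$
\Pr\bigl(V_c^0(x^\circ)\ge1\ \text{for all }c\in S\mid g\bigr)
=\mathbb E_W\prod_{c\in S}\bar\Phi\Bigl(\frac{1-W_c}{\sqrt\lambda}\Bigr)\ge e^{-4k/\lambda}.
$$

Some coordinate exceeds $B$ in absolute value with probability at most $2Ce^{-B^2/2}\le\frac12e^{-4k/\lambda}$. Thus we may take $p=\frac12e^{-4k/\lambda}$, and (4) gives

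$$
A(g)\le16Bb\,e^{5k/\lambda}+1+e(k+1)b\le\log(NC)\,e^{\kappa k/\lambda}.
$$

This proves (ii). ∎

## Appendix B: Proofs of Theorem 3.2 and Corollary 3.1

We construct a random countable family of orthants and then select a finite subfamily. The parameters are $k\ge1$, $\theta\in(0,1]$, and $M,\ell\ge1$. Put

$$
m=\lceil4/\theta^4\rceil,\qquad\delta=\frac1{2\sqrt m},\qquad\eta=\ell2^{-k},\qquad C=1+k(m-1)\le5k/\theta^4 .
$$

For $s\in[0,1]$, define

$$
I(s)=\int_{-\infty}^0\bigl(1-e^{-s\theta e^u}\bigr)e^{-\delta u}\,du,\qquad
\Psi(s)=\frac{1+m\delta I(s)}{1+m\delta I(1)} .
$$

### B.1 Construction

Let $z=(\zeta,z_1,\dots,z_k)$ be standard Gaussian. Here $\zeta\in\mathbb R$, and each $z_j$ lies in the hyperplane $\mathbf1^\perp\subset\mathbb R^m$. The dimension of $z$ is $C$.

We build a random tree, independently of $z$. Each node carries an affine function $y$ of $z$. The root has level zero and carries $y=\zeta+\log(M/\theta)$.

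For $1\le j\le k$, each node of level $j-1$ receives its own independent Poisson process on $\mathbb R^m$, with intensity

$$
\frac{\theta\,\omega_j^m}{1+m\delta I(1)}\exp\Bigl(\omega_j\sum_{c=1}^ma_c\Bigr)\,da,\qquad\omega_j=2^j\delta .
$$

Each point $a$ defines $m$ affine functions

$$
v=\frac{y}{\sqrt m}\mathbf1+z_j-a .
$$

It also creates $m$ children, which carry $v_1,\dots,v_m$. Finally, each node of level $k$ receives an independent threshold $\tau$ with

$$
\Pr(\tau\le u)=1-\exp\bigl(-\theta e^{2^ku}\bigr).
$$

A *row* is a list of affine functions obtained by walking down from the root. At a node of level below $k$, choose a Poisson point and do one of two things:

- record all of $v_1,\dots,v_m$ and stop;
- choose $c$, record every $v_{c'}$ with $c'\ne c$, and move to the child carrying $v_c$.

On reaching level $k$, record the *terminal function* $y-\tau$.

The map $(y,z_j)\mapsto y\mathbf1/\sqrt m+z_j$ is an isometry. By induction, the linear parts of a row that ends at step $j$ form an orthonormal basis for the coordinates $(\zeta,z_1,\dots,z_j)$.

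### B.2 Recursion

Fix $z$. A node *succeeds* if some continuation from it records only nonnegative values. It *succeeds strictly* if some such continuation also has its terminal function, when there is one, at least $\eta$.

At level $k$, a node with value $y$ has success probability

$$
1-\exp\bigl(-s\theta e^{2^ky}\bigr),
$$

with $s=1$ for success and $s=e^{-\ell}$ for strict success.

Suppose that, for one of these two notions, the probability at level $j$ is $q(y)=1-\exp(-s\theta e^{2^jy})$. Consider a node of level $j-1$ with value $y$. We have $\sum_ca_c=\sqrt m\,y-\sum_cv_c$ and $\omega_j\sqrt m=2^{j-1}$. Hence its vectors $v$ form a Poisson process with intensity

$$
\frac{\theta e^{2^{j-1}y}}{1+m\delta I(1)}\prod_{c=1}^m\omega_je^{-\omega_jv_c}\,dv_c .
$$

A point leads to success exactly when all its coordinates are nonnegative, or exactly one is negative and the corresponding child succeeds. The subtrees are independent, and

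$$
\int_0^\infty\omega_je^{-\omega_ju}\,du=1,\qquad
\int_{-\infty}^0q(u)\,\omega_je^{-\omega_ju}\,du=\delta I(s).
$$

By Poisson thinning, the number of successful points is Poisson with mean $\Psi(s)\theta e^{2^{j-1}y}$. The same formula therefore holds at level $j-1$, with $s$ replaced by $\Psi(s)$. Note that $\Psi(1)=1$.

We next bound how quickly the two parameters approach each other. Bounding the integrands gives

$$
I(1)\le\frac{\theta}{1-\delta},\qquad I(1)-I(s)\ge(1-s)\frac{\theta e^{-\theta}}{1-\delta}.
$$

Put $w=m\delta\theta/(1-\delta)$. The choice of $m$ gives $w\ge1/\theta$, so

$$
1-\Psi(s)\ge(1-s)e^{-\theta}\frac{w}{1+w}\ge(1-s)e^{-2\theta}.
$$

The parameter $s_0$ for strict success at the root thus satisfies

$$
1-s_0\ge e^{-2\theta k}(1-e^{-\ell}). \tag{5}
$$

Let $\mathcal E$ be the set of $z$ at which the root succeeds but does not succeed strictly. At each $z\in\mathcal E$, some row is nonnegative, and every row contains a value below $\eta$. At the root, $\theta e^y=Me^\zeta$. By Fubini's theorem, some realization of the tree satisfies

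$$
\Pr(z\in\mathcal E)\ge\mathbb E\bigl[\exp(-s_0Me^\zeta)-\exp(-Me^\zeta)\bigr]. \tag{6}
$$

Fix such a realization.

### B.3 Reduction to Finitely Many Inputs

Suppose that the right side of (6) is at least $p>0$, and put $\rho=\sqrt{20C/p}$. By Markov's inequality, the set $\mathcal E'=\mathcal E\cap\{\|z\|\le\rho\}$ has probability at least $0.95p$.

Choose a maximal $\eta$-separated subset of $\mathcal E'$. A volume comparison bounds its size by

$$
N\le(1+2\rho/\eta)^C. \tag{7}
$$

For each of its points, choose a row that is nonnegative there. If the row stopped early, append $\rho$ plus each unused orthonormal coordinate of $z$. These extra functions are nonnegative on the ball.

Each chosen row now has $C$ orthonormal linear parts. Let these rows be the inputs $x$, and let their entries be the $g_c(x)$. Then $\mathrm{Cov}(g(x))=I$.

On $\mathcal E'$, every row has a value below $\eta$, so $G_*\le\eta$. Every point of $\mathcal E'$ is within $\eta$ of a chosen point, and all entries are $1$-Lipschitz, so $G_*\ge-\eta$. Hence

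$$
\Pr(|G_*|\le\eta)\ge0.95p .
$$

### B.4 Choice of Parameters

**Part (i).** Take $M=\ell=1$. The right side of (6) is at least

$$
(1-s_0)\,\mathbb E\bigl[e^\zeta\exp(-e^\zeta)\bigr]\ge0.12\,(1-s_0),
$$

as one sees by restricting to $|\zeta|\le1$. By (5), we may take $p=e^{-2\theta k}/14$. Then $0.95p\ge e^{-2\theta k}/15$, and (7) gives $\log N\le\kappa C(k+\log C)$.

**Part (ii).** Choose an absolute constant $M$ with $\mathbb E\exp(-Me^\zeta)\le0.02$. By (5), $s_0\le2\theta k+e^{-\ell}$. Take $\theta=\theta_0/k$, where the absolute constants $\theta_0$ and $\ell$ satisfy

$$
(2\theta_0+e^{-\ell})M\sqrt e\le0.02 .
$$

Then $\mathbb E\exp(-s_0Me^\zeta)\ge0.98$, so we may take $p=0.96$. We obtain $C\le\kappa k^5$, $\log N\le\kappa k^6$, and $0.95p\ge0.9$. ∎

**Corollary 3.1.** The upper bound is Theorem 3.1(ii). For the lower bound, part (i) with $\theta=1/6$ uses $O(k)$ constraints and $e^{O(k^2)}$ inputs, and gives

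$$
A(g)\ge\bigl(2e^{-1/3}\bigr)^k/30\ge1.4^k/30 .
$$

Take $k$ to be a sufficiently small constant multiple of $L$, rounded down. To reach exactly $N$ and $C$, duplicate inputs and append independent constraints whose means tend to infinity. If $k=0$, then $L$ is bounded, and the same padding of a single Gaussian variable suffices. ∎

## Appendix C: Proof of Theorem 4.1

### C.1 Selected Query

For real $v$, let $S_t(v)=\Pr(f_*\ge v\mid\mathcal D_{t-1})$. Let $\mathcal B$ be the event that one of the following happens at some iteration $t\le T$:

- $\tilde f_1$ is finite and $S_t(\tilde f_1)<T^{-2}$;
- some coordinate of $\boldsymbol h_{x_t}$ differs from its posterior mean by more than $\beta\sigma_{t-1}(x_t)$.

At each iteration, both have probability at most $T^{-2}$. For the first, this is the probability integral transform. For the second, it is the Gaussian tail bound, since $x_t$ is independent of $\boldsymbol h$ given $\mathcal D_{t-1}$. Hence $\Pr(\mathcal B)\le2/T\le\varepsilon$.

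Fix $v\in\mathbb R\cup\{-\infty\}$. Suppose that $\mathcal B$ does not occur and that all $K$ samples at iteration $t$ are finite and at least $v$. Since $S_t(\tilde f_1)\le\sum_xZ_x(\tilde f_1)$, we have

$$
\alpha(x_t)\ge\frac1K\max_xZ_x(\tilde f_1)\ge\frac1{NKT^2}.
$$

Some term in the average defining $\alpha(x_t)$ is at least this large. As $Z_x$ is nonincreasing,

$$
Z_{x_t}(v)\ge\frac1{2NKT^2}\ge e^{-\beta^2/2}.
$$

Each individual condition in $Z_{x_t}(v)$ has at least this probability. Writing $\mu$ for the posterior means at $x_t$, we obtain

$$
\mu_f\ge v-\beta\sigma_{t-1}(x_t),\qquad
\min_c\mu_{g_c}\ge-\beta\sigma_{t-1}(x_t),\qquad
F_v\ge-2\beta\sigma_{t-1}(x_t). \tag{8}
$$

The last inequality follows from the first two because $\mathcal B$ does not occur.

### C.2 Probability of Missing a Level

Say that $v$ is *reached* by time $t$ if some trusted iteration up to $t$ has $\mu_f\ge v-\eta/2$. This event is determined by $\mathcal D_t$. Define the nonincreasing sequence

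$$
r_t=\Pr(F_v\ge0,\ v\text{ is not reached by time }t).
$$

We show that $r_T\le\varepsilon$.

Call iteration $t$ *active* if $v$ is not reached by time $t-1$ and all its samples are finite and at least $v$. The samples are conditionally independent, so Jensen's inequality gives

$$
\Pr(t\text{ is active})
=\mathbb E\Bigl[\mathbf1\{v\text{ not reached by }t-1\}\Pr(F_v\ge0\mid\mathcal D_{t-1})^K\Bigr]\ge r_{t-1}^K .
$$

Consider an active iteration outside $\mathcal B$. If $\beta\sigma_{t-1}(x_t)\le\eta/2$, then (8) shows that it reaches $v$, so no later iteration is active. Otherwise, (8) gives

$$
2\beta\sigma_{t-1}(x_t)\ge\max\{\eta,-F_v\}.
$$

By the definition of $\Gamma_T$, the number of active iterations after time $t$ is therefore, outside $\mathcal B$, at most

$$
1+\mathbf1\{v\text{ not reached by }t\}\frac{4\beta^2\Gamma_T}{\max\{\eta,-F_v\}^2}.
$$

The density bound on $F_v$ gives

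$$
\mathbb E\frac{\mathbf1\{v\text{ not reached by }t\}}{\max\{\eta,-F_v\}^2}
\le\frac{r_t}{\eta^2}+A\int_0^\infty\frac{du}{\max\{\eta,u\}^2}
=\frac{r_t+2\varepsilon}{\eta^2}.
$$

The event $\mathcal B$ contributes at most two to the expected number of active iterations. For $t+n\le T$, it follows that

$$
n\,r_{t+n}^K\le3+\frac{4\beta^2\Gamma_T}{\eta^2}(r_t+2\varepsilon). \tag{9}
$$

Set $n=\lceil19\beta^2A^2\Gamma_T\varepsilon^{-(K+1)}\rceil$, and suppose that $r_t\le2\rho$ for some $\rho\ge\varepsilon$. Since $\beta$, $\Gamma_T$, and $\rho/\eta^2$ are all at least one, the right side of (9) is at most $19\beta^2\Gamma_T\rho/\eta^2$. Thus

$$
r_{t+n}^K\le\rho\,\varepsilon^{K-1}\le\rho^K .
$$

Every $n$ iterations therefore halve the bound, down to $\varepsilon$. The assumption on $T$ allows $\lceil\log_2(1/\varepsilon)\rceil$ such blocks, so $r_T\le\varepsilon$.

### C.3 Feasibility Decision and Utility Gap

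For (i), take $v=-\infty$. A feasible problem is declared infeasible with probability $r_T\le\varepsilon$. Outside $\mathcal B$, a trusted query has $G(x_t)\ge-\eta$. An infeasible problem is therefore declared feasible with probability at most

$$
\Pr(\mathcal B)+\Pr(-\eta\le G_*<0)\le2\varepsilon .
$$

This proves (i).

For (ii), apply Sections C.1 and C.2 to the constraints $g_c-\eta$. Their max-min at level $v$ equals $F_{v-\eta}-\eta$, so the same $A$ is valid. Outside $\mathcal B$, every trusted query is feasible for the original constraints. If $v$ is reached, then also $U\ge v-\eta$.

If $f_*\ge v$, then either $0\le F_v<\eta$, or the raised problem has a feasible point with objective at least $v$. Therefore

$$
\Pr(U+\eta<v\le f_*)\le A\eta+r_T+\Pr(\mathcal B)\le3\varepsilon .
$$

The same probability is at most $N\bar\Phi(|v|)$, because the event implies $\min f<v\le\max f$. Integrating over $v$ gives

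$$
\mathbb E[\mathrm{UG}]\le\eta+6\beta\varepsilon+2N\int_\beta^\infty\bar\Phi(u)\,du
\le\varepsilon+6\beta\varepsilon+Ne^{-\beta^2/2}\le8\beta\varepsilon .
$$

This proves (ii). ∎

## Appendix D: Proof of Theorem 4.2

Take a model from Theorem 3.2 with $\Pr(|G_*|\le\eta)\ge p$ and $\eta\le1/10$. Let $z$ be its underlying Gaussian vector, and let $W,W'$ be further independent standard normal variables. Define

$$
\bar g_c(x)=\frac{g_c(x)+10\eta W}{\sqrt{1+100\eta^2}},\qquad f(x)=W' .
$$

This model has unit variances and is $\frac12$-nondegenerate. It is feasible exactly when $W\ge w_0:=-G_*/(10\eta)$.

Reveal $z$ and $W'$ to the algorithm, which can only help it. Every query, whatever its location, then supplies $C$ independent noisy observations of the same multiple of $W$. Suppose that

$$
T\le\frac{\sigma^2}{10^4C\eta^2}. \tag{10}
$$

The posterior of $W$ is Gaussian with precision at most $1.01$. Its mean $\hat W$ is independent of $z$ and is centered with variance at most $0.01$.

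On the event $|G_*|\le\eta$, we have $|w_0|\le0.1$. Given such a $z$, the error probability of any decision is at least

$$
\mathbb E\,\bar\Phi\bigl(\sqrt{1.01}\,|\hat W-w_0|\bigr)
\ge\frac12-\sqrt{\frac{1.01}{2\pi}}\,(0.1+0.1)>0.4 .
$$

Thus, under (10), every algorithm errs with probability at least $0.4p$.

For (i), use Theorem 3.2(i) with $\theta=1/6$. Then $0.4p=e^{-k/3}/37.5>\varepsilon$, so $T>\sigma^24^k/(\kappa k)$ is necessary. Since $4e^{-2/3}>2$, this exceeds $\sigma^22^k\varepsilon^{-2}$ for large $k$.

For (ii), use Theorem 3.2(ii). Then $0.4p\ge0.36>1/3$, so $T>\sigma^24^k/(\kappa k^5)$ is necessary. This exceeds $\sigma^23^k$ for large $k$.

It remains to bound $\Gamma_T$. For a fixed query sequence, query $t$ gives information at least

$$
\tfrac12\log\bigl(1+\sigma^{-2}\sigma_{t-1}^2(x_t)\bigr)\ge\tfrac12\,\sigma_{t-1}^2(x_t)\log(1+\sigma^{-2})
$$

about $(z,W,W')$. In total, we observe $T(C+1)$ unit linear forms of these $C+2$ variables. The total information is therefore at most $\frac{C+2}{2}\log(1+T(C+1)/\sigma^2)$. Comparing the two bounds gives

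$$
\Gamma_T\le\frac{(C+2)\log\bigl(1+T(C+1)/\sigma^2\bigr)}{\log(1+\sigma^{-2})}.
$$

This completes the proof. ∎
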